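# Approximation Schemes for a Fixed Number of Balanced Spanning Trees: Partitions in the Plane and Covers in Every Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a job is shared among $k$ machines, it ends when the busiest machine stops. We study the problem of distributing $n$ points among $k$ subsets so that the heaviest of their minimum spanning trees is as light as possible. For fixed $k$ and $\varepsilon>0$ we give deterministic $(1+\varepsilon)$-approximation algorithms in two settings. If the subsets may overlap (min-max tree cover), the algorithm works in *every metric space* and takes $O(n^2)$ time. If they must be disjoint, it works whenever a minimum spanning tree of bounded degree is given. In the plane it takes $O(n\log n)$ time, which improves the factors $4/3+\varepsilon$ and $2+\varepsilon$ of Andersson, Gudmundsson, Levcopoulos and Narasimhan within the same time bound. For disjoint subsets the degree assumption cannot be dropped unless P = NP.

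## 1 Introduction

Suppose that $k$ robots cut parts out of one metal sheet, or that $k$ agents share a list of customers. The sites should be divided so that nobody receives a set that is expensive to connect. Motivated by sheet cutting in shipyards, Andersson et al. [2] measured this expense by the weight of a minimum spanning tree (MST), for sites in the plane. Travel costs are often not Euclidean, so we state their problem for an arbitrary metric $d$. Write $M(A)$ for an MST of a set $A$ and $|M(A)|$ for its weight, with $|M(\emptyset)|=0$.

*Problem 1 ($k$-BPMST).* Given a set $\mathcal S$ of $n$ points in a metric space, find a partition $\mathcal S_1,\dots,\mathcal S_k$ of $\mathcal S$ that minimizes $\max_i|M(\mathcal S_i)|$.

*Problem 2 (min-max $k$-tree cover).* Minimize the same quantity over subsets $\mathcal S_1,\dots,\mathcal S_k$ whose union is $\mathcal S$ and which may overlap.

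For Problem 1 in the plane, the algorithm of [2] takes $O(n\log n)$ time and has ratio $4/3+\varepsilon$ for $k=2$ and $2+\varepsilon$ for fixed $k\ge3$. For general metrics and arbitrary $k$, Qiao et al. [14] recently obtained ratio 3, and they proved that the metric problem is APX-hard. For Problem 2, the ratio 4 of [3, 7] was lowered to 3 by Khani and Salavatipour [10]. When $k$ is part of the input, a ratio below $3/2$ is NP-hard to achieve [16].

More is known for special instances. Karakawa et al. [9] cover a planar point set by $k$ trees, each of weight below $1.954\,|M(\mathcal S)|/k$. Hauptmann et al. [8] give approximation schemes for dense and geometric versions of tree cover. Monroe and Mount [13] extend Arora's method [4] to a fixed number of balanced tours from one depot in the plane. We know of no earlier approximation scheme for Problem 2 in general metrics, even for $k=2$.

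Section 2 explains why Problem 1 needs some assumption on the metric. Section 3 contains our main result, Theorem 2. For fixed $k$ and $\varepsilon$, it gives ratio $1+\varepsilon$ for Problem 2 in every metric space, and for Problem 1 whenever an MST of bounded degree is given. No bound on any kind of dimension is assumed. The running time is $O(n^2)$, which is linear in the size of the distance matrix, and it is $O(n\log n)$ for both problems in the plane. The hidden constants are very large.

## 2 APX hardness

The hardness proof of Qiao et al. [14] is a reduction from vertex cover. We include a short reduction of the same kind for $k=2$, without a claim of priority, because it shows that one vertex of high degree is enough to cause the difficulty.

Let $c_t(A)$ be the number of components of the graph that joins points of $A$ at distance at most $t$. Kruskal's algorithm gives the well-known identity (see, e.g., [6])
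$$|M(A)|=\int_0^\infty (c_t(A)-1)^+\,dt. \tag{1}$$

**Lemma 1.** *Unless* P = NP, *the 2-BPMST problem in general metrics has no polynomial-time approximation scheme.*

*Proof.* Minimum vertex cover is APX-hard in cubic graphs [1]. Take a cubic graph with $p$ vertices, $m=3p/2$ edges and vertex cover number $\tau\ge p/2$. Create a hub, one point per vertex, a triple of points per edge, and $7p$ filler points. The distances are:

- 1 from the hub to every other point, and inside each triple;
- $5/4$ between fillers;
- $3/2$ between vertex points, and between a vertex point and the triples of its edges;
- 2 otherwise.

They lie in $[1,2]$ and so form a metric. Let $A$ be the part that does not contain the hub. The other part has MST weight $25p/2-|A|$.

Let $C$ be the set of vertices whose points lie in $A$. Let $\tau_A$ be $|C|$ plus the number of edges not covered by $C$, so that $A$ yields a vertex cover of size at most $\tau_A$. In $\int_0^2c_t(A)\,dt$, a filler in $A$ accounts for at least $5/4$ and a vertex point for at least $3/2$. A triple with $j\ge1$ points in $A$ accounts for at least $j+1/2$, and for $j+1$ if its edge is uncovered. By (1),
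$$|M(A)|\ge \tfrac54|A|+\tfrac14(\tau_A-m)-2 .$$
Average the weights of the two parts with coefficients $5/9$ for the hub's part and $4/9$ for $A$. The value of the partition is then at least $(61p+\tau_A-8)/9$.

Conversely, let $A$ consist of a minimum vertex cover, all triples, and $x$ fillers. The two parts weigh at most $8p-\tau-x$ and $\frac32\tau+\frac72m+\frac54x$. These expressions both equal $(61p+\tau)/9$ at some real $x\in[0,7p]$. Rounding $x$ down shows that the optimum is at most $(61p+\tau+9)/9$.

Hence a $(1+\varepsilon)$-approximate partition with $\varepsilon\le1$ has $\tau_A\le(1+123\varepsilon)\tau+26$. Instances with bounded $\tau$ can be solved exactly, so a scheme for 2-BPMST would give one for vertex cover. □

## 3 A $1+\varepsilon$ approximation algorithm

The algorithm splits the input recursively, and stops at clusters whose weight is much larger than their diameter. In such a cluster it is enough to try all combinations of a constant number of pieces, much as in [2]. The other clusters have thin boundaries and are handled by dynamic programming.

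The dynamic program and the patching at boundaries descend from Arora [4]. Separate treatment of sparse and dense regions was used by Bartal, Gottlieb and Krauthgamer [5] for the TSP in doubling metrics. Here a short path through the input takes the place of their dimension bound.

We treat both problems together. A *coloring* gives each point a nonempty set of colors from $\{1,\dots,k\}$, and $\mathcal S_i$ is the set of points with color $i$. For Problem 1 each point gets exactly one color, and we are given an MST $M=M(\mathcal S)$ of maximum degree at most $D$. For Problem 2, $M$ is any MST and $D$ plays no role.

The numbers $k\ge2$ and $D$ are constants, and so is an accuracy $\delta$ for which $1/\delta\ge8$ is an integer. All $O$-terms may depend on them. We use the real RAM with the floor function and constant-time distance queries. Let $\Phi(n)$ bound the time needed to compute an MST of any $n$ points of the space, with $\Phi(n)/n$ nondecreasing. We may always take $\Phi(n)=O(n^2)$, and in the plane $\Phi(n)=O(n\log n)$ [15]. Logarithms are binary, and the powers of two are $1,2,4,\dots$.

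### 3.1 Repeated splitting

A preorder traversal of $M$ gives a path through $\mathcal S$ of length at most $2|M|$. Scale the metric so that this path has length $n$. Subdivide each of its edges $uv$ into $\lceil d(u,v)\rceil$ equal parts. Number the vertices of the subdivided path in order as $V=\{1,\dots,N\}\supseteq\mathcal S$, and call them *stations*.

Extend $d$ to $V$ by shortest paths in the complete graph on $\mathcal S$ with these edges subdivided. This preserves distances in $\mathcal S$, and a distance query still takes constant time. We have
$$d(u,v)\le|u-v|,\qquad N\le2n\le4|M|,\qquad |M(A)|\le N\quad(A\subseteq V).$$
Only the points of $\mathcal S$ will be colored.

A *run* of a set $X\subseteq V$ is a maximal interval of consecutive stations in $X$. For a power of two $s$, an *$s$-cell* is a set $\{js+1,\dots,(j+1)s\}$ with $j\ge0$ an integer. A cell that meets $X$ without lying inside it contains an end of a run. Thus
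$$\text{a set $X$ with $b$ runs meets at most $|X|/s+2b$ of the $s$-cells.} \tag{2}$$

Let $q_1$ be the least power of two that is at least $\max\{2^{20},k,D,1/\delta\}$. Put
$$q_{\ell+1}=q_\ell^{17},\qquad L=1/\delta+1,\qquad h_0=q_L^{15}.$$
If $N\le2^{h_0}$ we can list all colorings, so assume that $H=\lceil\log N\rceil>h_0$.

We build a rooted tree of *clusters*. The root is $V$ and has level $H$. The children of a cluster of level $h$ partition it and have level $h-1$. They are produced by *cuts* $(z,\rho)$, each with a center $z$ and a radius $\rho$. The *gap* of a station $u$ to such a cut is $|d(z,u)-\rho|$. For $u\in X$, the *margin* of $u$ in $X$ is its least gap to a cut made in a proper ancestor of $X$. Margins in the root are infinite.

There are $L$ phases. In phase $\ell$ we set $q=q_\ell$. As long as some leaf $X$ has level $h>h_0$ and $|X|\le q2^h$, we apply the following procedure to it.

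**Split.** Set $R=2^h/16$, $\alpha=2^h/q^{10}$ and $U=X$. Repeat these steps until $U$ is empty.

**step 1:** Pick $z\in U$. Let $j=1$ if at most $|X|/q^2$ stations of $U$ lie within distance $2R$ of $z$, and let $j=2$ otherwise. Let $\nu$ be the number of stations of $U$ within distance $(j+1)R$ of $z$.

**step 2:** Choose an integer $\rho\in[jR,(j+1)R)$ such that the cut $(z,\rho)$ satisfies three conditions.

- (C1) At most $8\nu/R$ pairs $\{u,u+1\}\subseteq U$ have exactly one member within distance $\rho$ of $z$.
- (C2) For every power of two $s$, the stations of $X$ with gap at most $2s$ meet at most $q^4$ of the $s$-cells.
- (C3) No station of $X$ has both gap at most $\alpha$ and margin in $X$ at most $\alpha$.

**step 3:** Make $\{u\in U:d(z,u)\le\rho\}$ a child of $X$ and remove it from $U$.

Step 1 is a two-radius form of region growing [11]. The following fact will be used several times.

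> (∗) If $u$ lies in a cluster $X$ and $v$ does not, then some proper ancestor of $X$ contains both and has a cut to which both have gap at most $d(u,v)$.

Indeed, take their lowest common cluster and the cut that removed the first of the two.

Let $\partial_sX$ consist of the stations of $X$ with margin at most $2s$, together with the stations outside $X$ at distance at most $2s$ from $X$.

**Lemma 2.** *Step 2 can always be carried out, and* Split *takes $O(2^h)$ time. During and at the end of the phase with parameter $q$, every cluster $X$ of level $h$ satisfies the following.*

1. *Its diameter is at most $2^h$, and $|X|\le2q2^h$.*
2. *If it has been split, it has at most $q^4$ children, and at most $256q^2|X|/2^h\le256q^3$ pairs $\{u,u+1\}\subseteq X$ are separated between them.*
3. *It has at most $q^4/4$ runs.*
4. *For every power of two $s\le2^{h-1}$, the set $\partial_sX$ meets at most $q^9$ of the $s$-cells.*

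*Proof.* We use induction on the calls of Split. The root satisfies the four properties. They remain true when $q$ increases, and so do (C2) and (C3). Consider a call on $X$. By (2), $X$ meets at most $16q+q^4/2\le q^4$ of the $R$-cells.

*Existence of the radius.* We show that each condition excludes at most $R/4$ of the $R$ candidates.

A pair $\{u,u+1\}$ is separated by at most one integer radius, since $d(u,u+1)\le1$. At most $2\nu$ pairs are separated by some candidate. This settles (C1).

For (C2) we use the covering argument behind the Hardy–Littlewood maximal inequality. The condition holds automatically for $s>R$. For $s\le R$ and an interval $J=[is,(i+1)s)$ with $i$ an integer, let $J^*=[(i-3)s,(i+4)s)$. Call $J$ *overloaded* if more than $q^2s$ stations $u\in X$ have $d(z,u)\in J^*$.

From the intervals $J^*$ with $J$ overloaded, select disjoint ones greedily, longest first. Their total length is at most $7|X|/q^2$, and their threefold enlargements cover all the others. So overloaded intervals contain at most $21|X|/q^2\le336R/q\le R/4$ integers.

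Let $\rho$ lie in no overloaded interval. If an $s$-cell inside $X$ has a station of gap at most $2s$, then all its $s$ stations have gap less than $3s$. There are therefore at most $q^2$ such cells. At most $q^4/2$ cells meet $X$ without lying inside it, and (C2) follows.

For (C3), the stations of margin at most $\alpha$ meet at most $q^9$ of the $\alpha$-cells, by property 4. Each such cell excludes at most $3\alpha$ radii, and $3\alpha q^9=48R/q\le R/4$.

*The number of cuts and the time.* Each cut removes everything that is left of the $R$-cell of its center, so there are at most $q^4$ cuts. For each cut we bucket the values $\lfloor d(z,u)\rfloor$ and sum the counts over dyadic intervals. All candidates excluded above can then be marked in $O(|X|+2^h)=O(2^h)$ time. Margins are updated within the same bound.

*Properties 1 and 2.* A child has diameter at most $6R\le2^{h-1}$ and size at most $q2^h$. A cut with $j=1$ has $\nu\le|X|/q^2$. A cut with $j=2$ removes more than $|X|/q^2$ stations, so there are at most $q^2$ of those. The values $\nu$ thus sum to at most $2q^2|X|$, and (C1) gives property 2.

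*Properties 3 and 4.* Let $Y$ be a new cluster, of level $g$. Call a proper ancestor *near* if one of its cuts has gap at most $2^g$ at some station of $Y$. That cut has gap at most $2^{g+1}$ at every station of $Y$.

Suppose a near ancestor of level $g'$ has another near ancestor above it. Then (C3) forces $2^{g'}/q^{10}<2^{g+1}$, that is, $g'\le g+10\log q$. Hence $Y$ has at most $10\log q+1$ near ancestors.

By (∗), each run of $Y$ starts at station 1 or at a pair $\{u-1,u\}$ separated in a near ancestor. The number of runs is at most $1+256q^3(10\log q+1)\le q^4/4$.

For $s\le2^{g-1}$, every station of $\partial_sY$ lies in a near ancestor and has gap at most $2s$ to one of its cuts. This follows from the definition of margin and from (∗). By (C2), $\partial_sY$ meets at most $(10\log q+1)q^8\le q^9$ of the $s$-cells. □

**Lemma 3.** *At the end of the phase with parameter $q$, a cluster $X$ of level $h$ has at most $q^4 2^{h-g}$ descendants of level $g\le h$. In particular, level $g$ has at most $2q^4N/2^g$ clusters, and all phases together take $O(N\log N)$ time.*

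*Proof.* The first station of a descendant either starts a run of $X$ or is the second member of a pair separated inside $X$ at a level above $g$. By Lemma 2 the number of such stations is at most
$$q^4/4+\sum_{j>g}256q^2|X|/2^j\le q^4/4+512q^32^{h-g}\le q^42^{h-g}.$$
Apply this to the root, using $2^H\le2N$. Each level then costs $O(N)$ time. □

### 3.2 Dense clusters

At the end of a phase, call the leaves of level above $h_0$ *dense*. Let $N_\ell$ be the number of stations in dense leaves after phase $\ell$. These numbers are nonincreasing, so some $\ell<L$ has $N_\ell-N_{\ell+1}\le\delta N$. **From now on we use the tree after this phase $\ell$, and $q=q_\ell$.**

The dense leaves after phase $\ell+1$ are needed only in the analysis, and we call them *cores*. A core $Y$ lies in one of our dense leaves, and its level $g$ satisfies $2^g<|Y|/q^{17}$. A station is *loose* if it lies in a dense leaf but in no core. At most $\delta N$ stations are loose.

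If $u<v$ lie in one run of a dense leaf $X$, then
$$d(u,v)\le\#\{\text{loose stations in }[u,v)\}+2|X|/q^{17}. \tag{3}$$
To see this, walk from $u$ to $v$. At a loose station, step forward. At a station of a core $Y$, jump to the last station of $Y$ in $[u,v]$, and then step forward unless $v$ has been reached. Each core $Y$ is used at most once and costs at most $2|Y|/q^{17}$.

Next we cut $M$ into light pieces. Root it, and let $\omega(v)$ be the length of the edge from $v$ to its parent, with $\omega=0$ at the root. Repeatedly take a lowest vertex whose remaining subtree has $\omega$-weight above $\delta N$, put it in a set $W$, and delete that subtree. Finally add the root to $W$.

Then $|W|\le1/\delta+1$, and each component of $M-W$ has $\omega$-weight at most $\delta N$. Pack these components greedily into at most $1/\delta+1$ *sectors*, each of $\omega$-weight at most $2\delta N$. All this takes linear time.

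For a dense leaf $X$ of level $h$, put $\sigma=2^h/q^{10}$ and $r=\sigma/q\le\delta\sigma$. We define the following objects.

- The *blocks* of $X$ are its nonempty intersections with $r$-cells. By (2) there are at most $3q^{12}$.
- The *terminals* of $X$ are the points of $W\cap X$ and the first $k$ points of $\mathcal S$ in each block (all of them if there are fewer). There are at most $4q^{13}$.
- An *atom* is the set of non-terminal points of $\mathcal S$ that lie in one block and one sector.
- The *boundary cells* of $X$ are the $\sigma$-cells that meet $\partial_\sigma X$. There are at most $q^9$, and $q^9\sigma\le\delta|X|$.

A coloring is *admissible* if it is constant on every atom. Each leaf, whether dense or of level $h_0$, has only $O(1)$ admissible colorings.

**Lemma 4.** *For every coloring $(\mathcal S_i)$ there is an admissible coloring $(\mathcal S'_i)$ such that $|M(\mathcal S'_i)|\le|M(\mathcal S_i)|+25k\delta N$ for all $i$.*

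*Proof.* Let $T_i=M(\mathcal S_i)$. In each dense leaf $X$, join the stations at distance at most $\sigma$, and call the components *groups*. Each run of $X$ lies in one group. So does each intersection of $X$ with a $\sigma$-cell, and hence each block. An edge of length at most $\sigma$ that leaves a group of $X$ must leave $X$. By (∗), both its ends then lie in boundary cells of $X$.

We say that color $i$ is *present* in a group or block if $\mathcal S_i$ meets it.

*Part 1: points that are cheap to connect.* For a group $G\subseteq X$, let $Z_G$ consist of the following points of $\mathcal S\cap G$:

- (a) the terminals;
- (b) for Problem 1 only, the children in $M$ of terminals of $X$;
- (c) one vertex of each nonempty $T_i$ that lies entirely in $G$;
- (d) the ends in $G$ of the edges of $M,T_1,\dots,T_k$ that leave $G$.

Put $\lambda_G=\max_{A\subseteq Z_G}|M(A)|$. We claim that
$$\sum_G\lambda_G\le10k\delta N. \tag{4}$$
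We build, for each $G$, a connected graph on stations that contains $Z_G$.

Fix $X$. The runs within its groups can be linked by fewer than $q^4/4$ edges in all, each of length at most $\sigma$. These cost at most $\delta|X|$. Mark their ends and all points of types (a)–(c). The number of marked stations is at most
$$q^4/2+4q^{13}(q+1)+k\le q^{15}.$$
This is the only place where the degree bound $D\le q$ is used. Join consecutive marked stations within each run. By (3), this costs at most the number of loose stations of $X$ plus $2|X|/q^2\le\delta|X|$. The marked stations of each group are now connected.

Consider a point $u$ of type (d). If its edge is longer than $\sigma$, join $u$ to a terminal in its block. This costs at most $r$, which is at most $\delta$ times the length of the edge. Over all leaves and all $k+1$ trees the cost is at most $2(k+1)\delta N$.

Otherwise $u$ lies in a boundary cell. Join the stations of $X$ in that cell by a path of length at most $\sigma$. The path contains a terminal from the block of $u$. Each cell is used once, so this costs at most $\delta|X|$ for the leaf $X$.

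The total is at most $(2k+6)\delta N\le5k\delta N$. Doubling and shortcutting gives (4).

*Part 2: the new coloring.* For Problem 2, give each terminal all colors present in its group. For Problem 1, a block has at least as many terminals as it has present colors. Color its terminals with present colors so that every present color is used.

In both cases, a point $v\in\mathcal S_i$ in a dense leaf has a terminal $\varphi_i(v)$ of new color $i$ in its own block. Points outside dense leaves keep their colors, and for them we put $\varphi_i(v)=v$.

An *item* is the set of non-terminal points of $\mathcal S$ in one group $G$ and one sector. It is a union of atoms. Its *load* is the sum of $\omega(v)$ over its points $v$ whose parent lies in $G$. Every load is at most $2\delta N$.

Let $a_i(G)$ be the weight of the edges of $T_i$ inside $G$. The edges of $M$ inside $G$ weigh at most $|M(\mathcal S\cap G)|$, since replacing them by $M(\mathcal S\cap G)$ keeps $\mathcal S$ connected. Moreover, every component of $T_i$ restricted to $G$ contains a point of $Z_G$. Hence the total load of the items of $G$ is at most
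$$|M(\mathcal S\cap G)|\le\sum_ia_i(G)+\lambda_G .$$
We can therefore assign the items fractionally to colors present in their groups, so that color $i$ receives load at most $\sum_G(a_i(G)+\lambda_G)$.

We round as in [12]. These assignments form a polytope with one equation per item and $k$ load constraints. At a vertex, the number of positive variables exceeds the number of items by at most $k$, so at most $k$ items are divided. Give each divided item to one of its colors. Color $i$ now has load at most
$$\sum_G\bigl(a_i(G)+\lambda_G\bigr)+2k\delta N. \tag{5}$$
This defines an admissible coloring $(\mathcal S_i')$. It remains to connect each $\mathcal S_i'$ using only its own points.

*Part 3: connections inside groups.* For each non-terminal $v\in\mathcal S'_i\cap G$, take the edge to its parent if the parent lies in $\mathcal S_i'\cap G$. These edges weigh at most (5). Add an MST of $Z_G\cap\mathcal S'_i$, which weighs at most $\lambda_G$.

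To see that $\mathcal S_i'\cap G$ is now connected, follow the chosen parent edges from any of its points. A non-terminal parent in $G$ belongs to the same item as its non-terminal child. So the walk stops at a terminal, at a point whose parent is outside $G$, or at a child of a terminal of $G$ that lacks color $i$. The last case arises only for Problem 1. In every case the walk stops in $Z_G$.

*Part 4: the other connections.* Every group that meets $\mathcal S_i'$ contains a point of $\varphi_i(\mathcal S_i)$. It therefore suffices to connect $\varphi_i(u)$ to $\varphi_i(v)$ for every edge $uv$ of $T_i$ that is not inside a group.

Call such an edge *long* if its length exceeds the value $\sigma$ of each dense leaf that contains one of its ends. This includes edges with no end in a dense leaf. For a long edge, add $\varphi_i(u)\varphi_i(v)$, which has length at most $(1+2\delta)d(u,v)$. These edges weigh at most
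$$|T_i|-\sum_Ga_i(G)+2\delta N.$$

Charge each remaining edge to a dense leaf $X$ of highest level that contains one of its ends. Its length is at most the value $\sigma$ of $X$, so both ends lie in boundary cells of $X$. Cells are nested, so $\varphi_i$ moves each end within its $\sigma$-cell. The image edge has length at most $3\sigma$.

In each boundary cell of $X$, join the points of $\mathcal S_i'$ by a path of length at most $\sigma$. Regard the image edges charged to $X$ as a graph on these cells, and add only a spanning forest of it. This makes all the required connections and costs at most $4q^9\sigma\le4\delta|X|$.

Adding the costs of Parts 3 and 4 and using (4), we obtain
$$|M(\mathcal S'_i)|\le|T_i|+2\sum_G\lambda_G+(2k+6)\delta N\le|T_i|+25k\delta N.\qquad\square$$

### 3.3 Estimating the weight of a tree

We now replace (1) by an estimate that can be evaluated from the leaves upward. Put $\theta_h=2^h/h^2$, which is increasing for $h\ge h_0$. Let $\Theta$ be the sum of $\theta_h$ over all clusters, where $h$ is the level of the cluster. By Lemma 3,
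$$q^9\Theta\le2q^{13}N\sum_{h\ge h_0}h^{-2}\le\delta N. \tag{6}$$

For $t\ge\theta_{h_0}\ge1/\delta$, let $\hat t$ be the least integer power of $1+\delta$ that is at least $t$. Let $s(t)$ be the largest power of two that is at most $\delta\hat t$. Two stations are *$t$-close* if the first stations of their $s(t)$-cells are at distance at most $(1+2\delta)\hat t$.

Stations at distance at most $t$ are $t$-close, and $t$-close stations are at distance at most $(1+6\delta)t\le2t$. So the number $\kappa_t(A)$ of components of $A$ under $t$-closeness satisfies
$$c_{(1+6\delta)t}(A)\le\kappa_t(A)\le c_t(A). \tag{7}$$

For a cluster $X$ of level $h$ and a set $A\subseteq\mathcal S\cap X$, define
$$F_X(A)=\begin{cases}\displaystyle\int_0^{\theta_h}c_t(A)\,dt&\text{if $X$ is a leaf,}\\[2ex] \displaystyle\sum_{Y\text{ child of }X}F_Y(A\cap Y)+\int_{\theta_{h-1}}^{\theta_h}\kappa_t(A)\,dt&\text{otherwise.}\end{cases}$$
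Our estimate of $|M(A)|$ is
$$F(A)=F_V(A)+\int_{\theta_H}^{2^H}(\kappa_t(A)-1)^+\,dt.$$

**Lemma 5.** *Every $A\subseteq\mathcal S$ satisfies $|M(A)|-6\delta N\le F(A)\le|M(A)|+2\delta N$. For a cluster $X$ of level $h$, all values of $F_X$ are $O(2^h)$.*

*Proof.* For $t<\theta_H$, the clusters that contribute to $F$ at threshold $t$ form a partition of $V$. It is obtained from $\{V\}$ by splitting the internal clusters whose level $h$ has $\theta_{h-1}>t$. By (7), the total integrand at any threshold $t$ is at least $(c_{(1+6\delta)t}(A)-1)^+$. Hence $F(A)\ge|M(A)|/(1+6\delta)\ge|M(A)|-6\delta N$.

For the upper bound, consider one cut that divides a set $U$ into $U'$ and $U''$. At threshold $t$, a component of $A\cap U'$ or $A\cap U''$ either is a component of $A\cap U$ or contains a station of gap at most $t$. Apply (C2) with the largest power of two $s\le\max\{t,1\}$. Stations in one $s$-cell are within distance $t$ of each other, so there are at most $2q^4$ components of the second kind.

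Splitting one cluster thus raises the total number of components by at most $2q^8\le q^9$. Integrating and using (7) gives $F(A)\le|M(A)|+\theta_H+q^9\Theta$. Now apply (6) and $\theta_H\le\Theta$.

The same argument in the subtree of $X$, together with Lemma 3, gives
$$F_X(A)\le|M(A)|+\theta_h+q^{13}2^h\sum_{g\ge h_0}g^{-2}.$$
Visiting $A\subseteq X$ in the order of the stations shows that $|M(A)|\le|X|+q^42^h=O(2^h)$. □

An $s(t)$-cell is *exposed in $X$* at threshold $t$ if it contains a station of $X$ with margin at most $2\hat t$. For a cluster $X$ of level $h$, the *signature* of a set $A\subseteq\mathcal S\cap X$ records:

- the $s(2^h)$-cells that meet $A$;
- for each $t\in[\theta_h,2^h]$, the number $\kappa_t(A)$, the exposed cells that meet $A$, and the partition of these cells according to the components of $A$ under $t$-closeness.

The partition is well defined, because stations in one $s(t)$-cell are $t$-close.

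**Lemma 6.** *A cluster $X$ of level $h$ has $2^{O(\log^2h)}$ possible signatures. If $X$ is internal, the signatures of the sets $A\cap Y$ in its children determine the signature of $A$ and the integral in $F_X(A)$. After $O(2^h)$ preprocessing for $X$, both can be computed in $h^{O(1)}$ time.*

*Proof.* By (2), $X$ meets $O(1)$ of the $s(2^h)$-cells. The data for $t$ depend only on $\hat t$, which takes $O(\log h)$ values. For each of these, $X$ meets $O(h^2)$ of the $s(t)$-cells, so $\kappa_t(A)=O(h^2)$.

Only $O(1)$ cells are exposed at each threshold. If $\hat t>2^{h-1}$, this follows from (2). Otherwise apply property 4 of Lemma 2 with the least power of two $s\ge\hat t$, and note that $s/s(t)\le4/\delta$. This proves the count.

Now let $t\in[\theta_{h-1},2^h]$. If $t>2^{h-1}$, each nonempty $A\cap Y$ is a single component. The first entry of its signature determines which $s(t)$-cells it meets. Closeness depends only on cells, so all data for $A$ follow.

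Suppose that $t\le2^{h-1}$. If points in two different children are $t$-close, then by (∗) each has margin at most $2t$ in its own child. Their cells are therefore exposed in those children. So the signatures show exactly which components merge, and this gives $\kappa_t(A)$.

It remains to recover the data for exposed cells. Let a cell be exposed in $X$ through a station $w$, and let it contain a point $u\in A\cap Y$. If $w\in Y$, the cell is exposed in $Y$, because margins do not increase from parent to child. If $w\notin Y$, then by (∗) the margin of $u$ in $Y$ is at most $d(u,w)\le s(t)$, and again the cell is exposed in $Y$. In both cases the signature of $A\cap Y$ records the cell and its component.

For the preprocessing, compute the least margin in each $s(\theta_{h-1})$-cell, in $X$ and in each child. All further work concerns $h^{O(1)}$ cells. □

### 3.4 The approximation algorithm

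The algorithm Candidates produces a short list of colorings.

**step 1:** Construct the stations and run the $L$ phases. Select the phase $\ell$, and compute the terminals and atoms.

**step 2:** At each leaf $X$, form a table of all admissible colorings of $\mathcal S\cap X$. With each coloring, store the signature and the value $F_X$ of each of its $k$ color classes.

**step 3:** Process the internal clusters from the bottom up. At a cluster $X$ of level $h$, try every choice of one table entry per child, and compute the resulting signatures and values. Among colorings that agree in all $k$ signatures and all $k$ numbers $\lfloor F_X/\theta_h\rfloor$, keep one. Store its unrounded values and pointers to its parts.

**step 4:** At the root, compute $F$ for each color class of each entry. Output one coloring for each vector of numbers $\lfloor F/(\delta N)\rfloor$ that occurs.

**Theorem 1.** *Fix $k$, $D$ and $\eta>0$. Consider Problem 2 in any metric space, or Problem 1 with a given MST of maximum degree at most $D$. For a suitable constant $\delta$,* Candidates *outputs $O(1)$ colorings in time $O(\Phi(n)+n\log n)$. For every coloring $(\mathcal S_i)$, some output coloring $(\mathcal S''_i)$ satisfies*
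$$|M(\mathcal S''_i)|\le|M(\mathcal S_i)|+\eta\,|M(\mathcal S)|\qquad\text{for all } i=1,\dots,k.$$

*Proof.* Take $\delta\le\eta/(120k)$, and let $(\mathcal S_i')$ be the coloring given by Lemma 4.

We claim that the table of each cluster $X$ has an entry with the same signatures as $(\mathcal S'_i\cap X)$, whose $i$-th value exceeds $F_X(\mathcal S_i'\cap X)$ by at most the sum of the numbers $\theta$ over the subtree of $X$. This is clear at a leaf. At an internal cluster, combine the entries that induction supplies for the children. By Lemma 6 the combination has the required signatures and the same integral terms. The entry kept in its place has values larger by at most $\theta_h$. This proves the claim.

At the root, the signatures also determine the last integral in $F$. So steps 3 and 4 lose at most $\Theta+\delta N\le2\delta N$ in each color. For the resulting output coloring, Lemmas 5 and 4 give
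$$|M(\mathcal S_i'')|\le F(\mathcal S_i'')+6\delta N\le F(\mathcal S_i')+8\delta N\le|M(\mathcal S_i)|+(25k+10)\delta N .$$
Since $N\le4|M(\mathcal S)|$, the error is at most $120k\delta|M(\mathcal S)|\le\eta|M(\mathcal S)|$. Since $0\le F\le2N$, at most $(2/\delta+1)^k$ colorings are output.

We turn to the running time. Step 1 takes $O(\Phi(n)+n\log n)$ time by Lemma 3. At a leaf, $F_X(A)$ can be read off from $M(A)$, and the signature can be read off from the $s(\theta_h)$-cells that $A$ meets. The leaves are disjoint and have $O(1)$ colorings each, so all MST computations take $O(\Phi(n))$ time.

By Lemmas 5 and 6, a table of level $h$ has $2^{O(\log^2h)}$ entries. A cluster has $O(1)$ children. By Lemma 3, the remaining work is
$$\sum_{h=h_0}^{H}O(N/2^h)\bigl(2^h+2^{O(\log^2h)}\bigr)=O(n\log n).\qquad\square$$

The optimum may be much smaller than $|M(\mathcal S)|$. We deal with this by truncating the metric.

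**Theorem 2.** *Fix $k$, $D$ and $\varepsilon>0$. A solution within a factor $1+\varepsilon$ of the optimum can be computed deterministically in $O(n^2)$ time*

- *for min-max $k$-tree cover in every metric space, and*
- *for $k$-BPMST in every metric space for which an MST of maximum degree at most $D$ is given.*

*For arbitrary point sets in the Euclidean plane, both problems can be approximated within $1+\varepsilon$ in $O(n\log n)$ time.*

*Proof.* We may assume that $\varepsilon<1$ and $n>k$. Let $g>0$ be the weight of the forest obtained from $M$ by deleting its $k-1$ heaviest edges. As in [2], this forest is a $k$-approximation. Its components form a solution, so $\mathit{opt}\le g$. The trees of any solution together form a spanning graph with at most $k$ components, so $g\le k\cdot\mathit{opt}$.

Let $d'=\min\{d,2g\}$. This is a metric. An MST of any subset under $d$ is also one under $d'$, so the degree bound and $\Phi$ carry over. Under $d'$, the tree $M$ weighs at most
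$$g+2(k-1)g\le2k^2\,\mathit{opt}.$$

Apply Theorem 1 to $d'$ with $\eta=\varepsilon/(2k^2)$. In some output coloring, every class has MST weight at most $(1+\varepsilon)\mathit{opt}<2g$ under $d'$. Such a tree contains no truncated edge, so it has the same weight under $d$.

We evaluate the $O(1)$ output colorings under $d$ and return the best. If nonempty parts are required, fill each empty part with a leaf taken from another tree that has at least two vertices. This does not increase the maximum. The total time is $O(\Phi(n)+n\log n)$.

In the plane every MST has maximum degree at most 6, and $\Phi(n)=O(n\log n)$. □

## 4 Conclusion

For a fixed number of trees, min-max tree cover has an approximation scheme in every metric space. The partition problem has one whenever an MST of bounded degree is given, and by Lemma 1 it has none in general unless P = NP. In the plane both schemes run in $O(n\log n)$ time.

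The dependence on $k$ and $1/\varepsilon$ is a tower of exponentials of constant height, so the algorithm is not practical as it stands. We leave open whether a singly exponential dependence is possible in general metrics.
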